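# Stable, Steerable Running on Deformable Terrain and Its Speed Limit in the Stiff-Leg Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vertical hopping templates for deformable terrain are intended as building blocks for running. We prove that they can play this role, and we determine up to what speed. The runner is a point mass with a massless foot, moving in three dimensions on plastic ground whose strength and slip depend smoothly on depth and leg inclination. Our stability results hold for its exact nonlinear dynamics when the dimensionless leg stiffness is sufficiently large. The controller injects a constant energy per stride, places the foot using the timing of the previous stance, and contains no terrain model. Outside borderline cases, the stability of a regular running gait is decided by three inequalities computed from the vertical hopper in reduced gravity. Where these hold from standstill upward, a small velocity gain lets the robot start from hopping in place and follow gradually varying commands over gradually varying terrain. Above a finite speed, each gait family is unstable under every smooth foot-placement law with fixed gains and stable memory that uses only velocity and past stance measurements. For a linear yield law, unit force ratio, and a peak force of at least three body weights, we find this limit exactly and show that our controller is stable at every lower speed.

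## I. Introduction

A robot that runs on sand must do two things during each footfall. It must replace the energy that the ground absorbs, and it must direct the ground reaction so as to keep its balance. Lynch et al. [1] isolated the first task. They studied a vertically constrained hopper on plastic ground, derived a hop-to-hop energy map, and proposed the hopper as a component of template-based running. They left planar and unconstrained locomotion for future work.

It is not clear that stable hopping should give stable running. The ground absorbs energy during only part of stance, so a stride generally lacks the time-reversal symmetry used on rigid ground. The foot slips as it sinks, and the best foothold depends on terrain properties that the robot does not know.

In this paper we show that, for stiff legs, the vertical hopper nevertheless determines the running gaits and their stability. One must evaluate it in a speed-dependent gravity and record one more quantity, the centroid in time of the stance force. This leads to a running controller that needs no terrain model, and to a speed limit that has no counterpart in vertical hopping.

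### A. Background

Let $H_n$ be the energy of vertical motion before the $n$-th touchdown. In running, the balance over one stride is

$$H_{n+1}=H_n+E-L_n-E_{\mathrm{ex},n},\tag{1}$$

where $E$ is injected by the leg, $L_n$ is lost to the ground, and $E_{\mathrm{ex},n}$ is transferred to horizontal motion. The last term is absent in vertical hopping. In running it is not a small perturbation. Forward kinetic energy is large, so a slight relative change in speed can exchange as much energy as the leg injects.

### B. Related Work

*1) Templates and Their Composition.* Raibert's robots combined a hop-height controller with foot placement relative to a *neutral point*, which he estimated from half the stance duration [2]. Koditschek and Bühler proved an essentially global stability result for the vertical part [3]. M'Closkey and Burdick included forward motion in an approximate return map [4]. De and Koditschek proved local stability of a composed planar controller, assuming constant stance time and negligible gravity in stance [5]. Rozen-Levy et al. recently used hybrid averaging to obtain local stability of a hip-energized planar monopod, under simplifying assumptions on its stance dynamics [6]. These results concern rigid ground.

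*2) Spring-Mass Running.* Geyer et al. approximated stance by a radial oscillator in which centrifugal acceleration offsets gravity [7]. The reduced gravity used below is that idea. Płociniczak and Wróblewska studied large-stiffness asymptotics of the conservative model [8], and Sever et al. derived approximate maps for a model with a trunk [9]. Ghigliazza et al. found self-stability and period doubling with a fixed touchdown angle [10]. Wu and Geyer used flight time to obtain deadbeat running in three dimensions [11].

*3) Locomotion on Deformable Terrain.* Resistive force theory describes how granular reactions depend on depth and direction [12]. Vertical hopping on such ground is studied in [1], [13]. Two conference abstracts describe planar gaits on yielding terrain, found by optimization or as fixed points of a return map [14], [15]. In [15], these are stabilized by adjusting both the touchdown angle and the injected energy. We know of no earlier stability theorem for three-dimensional running on plastic ground.

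### C. Statement of Contributions

We make three contributions. They concern a point-mass body with a massless foot, undisturbed footholds, gaits that are regular in the sense of Section III, and sufficiently large dimensionless leg stiffness.

1. We reduce three-dimensional running to vertical hopping in reduced gravity, with Lipschitz error bounds. This gives a stability criterion that is necessary and sufficient apart from borderline cases (Theorem 1). It covers nonlinear yield laws, slip, and reyielding.
2. We prove that, with a small velocity gain, the robot can start from hopping in place and steer within any compact range of stable speeds that extends from zero. Commands and terrain may change by a small amount on every stride, indefinitely (Theorem 2).
3. We prove that each gait family has a finite speed above which no stance-feedback law (Definition 4) stabilizes it (Theorem 3). For the linear terrain of [1], unit force ratio, and peak force at least three body weights, we compute the threshold exactly and show that our controller is stable at all lower speeds (Theorem 4).

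## II. Modeling

Let $m$ be the body mass, and let $k_c$ and $\ell_0$ be the leg's stiffness and rest length in compression. We measure force in units of $mg$, length in units of $mg/k_c$, and time in units of $\sqrt{m/k_c}$. The rest length then equals the dimensionless leg stiffness $\lambda$:

$$\lambda=\frac{k_c\ell_0}{mg},\qquad \delta=\lambda^{-1/2}.$$

"For large $\lambda$" always means that all other dimensionless parameters are held fixed.

### A. Terrain Model

Let $d\ge0$ be the depth of the foot and $y\in\mathbb R^2$ its horizontal position. Let $f\ge0$ be the axial leg force, and let $a\in\mathbb R^2$ be the horizontal part of the unit vector from foot to body.

**Definition 1 (Terrain).** A terrain is a pair of smooth functions $Y(d,a)\in\mathbb R$ and $S(d,a)\in\mathbb R^2$, defined for $d\ge0$ and $a$ near zero, such that $Y(0,a)=0$, $\partial_dY>0$, and $Y(d,0)\to\infty$ as $d\to\infty$. During stance,

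$$f\le Y(d,a),\qquad \dot d\ge0,\qquad (Y-f)\dot d=0,\qquad \dot y=S(d,a)\dot d.\tag{2}$$

Thus $Y$ is the yield threshold and $S$ is the slip per unit sinkage. Each foothold is level and undisturbed before touchdown. We write $D$ for the inverse of $Y(\cdot,0)$, and $W(d)=\int_0^dY(s,0)\,ds$ for the work of vertical penetration.

A terrain is *linear* if $Y(d,0)=d/\kappa$, where $\kappa=k_c/k_g$ is the ratio of leg stiffness to ground stiffness. This is the vertical law of [1]. It places no further restriction on $S$ or on the dependence of $Y$ on $a$.

### B. Robot Model

The body has horizontal position $x\in\mathbb R^2$ and height $z$. The leg length is $\ell=\sqrt{|x-y|^2+(z+d)^2}$, so that $a=(x-y)/\ell$. The equations of motion are

$$\ddot x=fa,\qquad \ddot z=f\sqrt{1-|a|^2}-1,\tag{3}$$

with $f=0$ in flight. We use the scaled velocity $U=\delta\dot x$ and set

$$F=|U|^2,\qquad \gamma=1-F,\qquad H=z+\tfrac12\dot z^2-\lambda.$$

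If $V$ is the dimensional speed, then $F=V^2/(g\ell_0)$ is the Froude number. In flight, $H$ is the apex height minus the leg length.

### C. Controllers

*1) Stance-Phase Controller.* We use the switched spring of [1], with constant injected energy $E>0$ and force ratio $\phi>0$. During compression, $f=\lambda-\ell$. Let $p$ be the force when $\dot\ell$ first vanishes. At that instant the stiffness and rest length are reset, so that the force becomes $\phi p$ and the stored energy becomes $p^2/2+E$. The new stiffness is

$$\kappa_{\mathrm e}=\frac{\phi^2p^2}{p^2+2E}.$$

The new spring remains in effect until liftoff, when $f=0$.

If the new force exceeds $Y$, the ground *reyields*. With the body fixed, the foot advances along $dy/dd=S$ until the excess work $\int(f-Y)\,d\ell$ returns to zero. For vertical motion on linear terrain, this is the overshoot rule of [1].

*2) Flight-Phase Controller.* The leg is retracted to clear the ground, and is restored to length $\lambda$ by the apex. The foot is held at horizontal offset $y-x=P_n/\delta$, where

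$$P_n=\sigma_nU_n+K(U_n-U_{\mathrm d}),\qquad \sigma_{n+1}=\frac{\int t f\,dt}{\int f\,dt}.\tag{4}$$

Here $U_{\mathrm d}$ is the commanded velocity and $K>0$ is a gain. The integrals are over the $n$-th stance, with $t=0$ at touchdown. This is Raibert's rule [2], with the centroid of the force history in place of half the stance duration.

### D. Hybrid System Model

A stride runs from one apex to the next. In stance, the leg is compressing or extending and the foot is yielding or static. The foot yields when $f=Y$ and holding it fixed would increase $f-Y$. The triple $(H,P,U)$ determines the stride, and the closed-loop state under (4) is $(H,\sigma,U)$. Stability refers to fixed points of this stride-to-stride map. A prime denotes the value at the next apex.

## III. Stride-to-Stride Map

### A. Vertical Hopping in Reduced Gravity

Consider the vertical hopper with gravity $\gamma$, which may be negative. Let $q$ be the sum of leg compression and sinkage, measured from the touchdown configuration. For a touchdown speed $w>0$,

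$$\ddot q=\gamma-f,\qquad q(0)=0,\qquad \dot q(0)=w.\tag{5}$$

During compression $q=f+D(f)$. The peak force is therefore the unique $p>\max(0,\gamma)$ satisfying

$$\tfrac12w^2=\int_0^p(f-\gamma)\Big(1+\frac{dD}{df}\Big)df.$$

Subscripts $p$ and $w$ denote derivatives at fixed $\gamma$. Note that $w_p>0$.

Let $d_{\mathrm e}$ and $f_{\mathrm e}$ be the depth and force after the switch and any reyielding. Both depend on $p$ but not on $\gamma$, and so does the loss

$$L(p)=W(d_{\mathrm e}).$$

At time $t$ after the switch, the force is $\gamma+(f_{\mathrm e}-\gamma)\cos(\sqrt{\kappa_{\mathrm e}}\,t)$. It reaches zero transversally if $f_{\mathrm e}>\max(0,2\gamma)$. In that case, let $T$ be the stance duration, and define the impulse and its centroid by

$$J=\int_0^Tf\,dt,\qquad \tau=\frac1J\int_0^Ttf\,dt.$$

For $\gamma=1$ and $\varepsilon=w^2/2$, the hop-to-hop energy map is $\mathcal P(\varepsilon)=\varepsilon+E-L$. On linear terrain, this is the massless-foot map of [1] in our units.

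**Lemma 1.** *The reduced stance satisfies*

$$L-E=\int_0^Tf\dot q\,dt=J\big(w+\gamma\tau-\tfrac12J\big).\tag{6}$$

*Proof.* Compression contributes $p^2/2+W(D(p))$ to the integral. Extension contributes minus the energy left in the spring after reyielding, which is $p^2/2+E-[L-W(D(p))]$. This gives the first equality. For the second, multiply $\dot q=w+\gamma t-\int_0^tf$ by $f$ and integrate. ∎

### B. Reduction of the Running Dynamics

**Definition 2 (Regular Stride).** Given $(H,P,U)$, set

$$v=\sqrt{2H+|P|^2},\qquad w=v+U\cdot P,\tag{7}$$

and solve (5) with $\gamma=1-|U|^2$. The stride is *regular* if $2H+|P|^2>0$, $w>0$, $f_{\mathrm e}>\max(0,2\gamma)$, and $J-T-v>0$.

These open conditions say that the robot descends to touchdown, loads its leg, unloads it, and leaves the ground moving upward.

We write $O_{\mathrm L}(\delta)$ for a function whose size and Lipschitz constant are both $O(\delta)$.

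**Proposition 1.** *Each regular stride has a neighborhood on which the exact stride is defined for all small $\delta$. There the exact values of $p,d_{\mathrm e},T,J,\tau$ equal their reduced values up to $O_{\mathrm L}(\delta)$, and*

$$\begin{aligned}H'&=H+E-L-J\,U\cdot(\tau U-P)+O_{\mathrm L}(\delta),\\ U'&=U+\delta^2\big[J(\tau U-P)+O_{\mathrm L}(\delta)\big].\end{aligned}\tag{8}$$

*The estimates are locally uniform over smooth finite-parameter families of terrains.*

*Proof.* See Appendix A. ∎

*Remark.* The neutral point in (8) is $P=\tau U$. Raibert's estimate $TU/2$ agrees with it when the force history is symmetric, but not in general. This is the reason for using the centroid in (4).

### C. Gaits

Whatever the foot-placement law, (8) shows that a regular limit of periodic strides must have $P=\tau U$ and $L=E$.

**Definition 3 (Regular Gait).** Suppose $L(p^*)=E$. For a velocity $U$, evaluate $w$, $J$, and $\tau$ at $(p^*,\gamma)$, and set

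$$v=w-F\tau,\qquad P=\tau U,\qquad H=\tfrac12(v^2-F\tau^2).$$

If $v>0$ and this stride is regular, it is a *regular gait*. A *gait family* consists of the regular gaits with a given $p^*$.

The equation $L(p^*)=E$ does not involve speed. Each gait family therefore has the peak force and sinkage of the corresponding vertical fixed point. By (6), every gait satisfies

$$v+\tau=\tfrac12J.\tag{9}$$

## IV. Stride-to-Stride Dynamics

### A. Local Properties: Eigenvalues and Stability

At a regular gait, define

$$\alpha=\frac{L_w}{v},\qquad \beta=-\frac{FJ\tau_w}{2v},\qquad \Lambda=1-\alpha+2\beta.\tag{10}$$

The number $\alpha$ measures the extra loss caused by a harder landing. The number $\beta$ measures the energy exchanged because a harder landing moves the neutral point.

**Lemma 2.** *Linearize (8) about a regular gait, with $\delta=0$ and $U$ fixed, and put $b_n=U\cdot\Delta P_n$. Then*

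$$\Delta w_{n+1}=\Lambda\,\Delta w_n+\frac{J}{2v}(b_n+b_{n+1}),\tag{11}$$

$$\Delta H_{n+1}=\Lambda\,\Delta H_n+\tfrac12J(1+\Lambda)\,b_n.\tag{12}$$

*Under (4) with $U_{\mathrm d}=U$, the Jacobian in $(H,\sigma)$ has characteristic polynomial*

$$\chi(r)=r^2-(1-\alpha+\beta)r+\beta.$$

*Proof.* By (7) and (9),

$$\Delta H=v(\Delta w-b)-\tau b=v\,\Delta w-\tfrac12Jb.$$

Since $\tau U-P$ vanishes at the gait, (8) gives

$$\Delta H'=\Delta H-L_w\Delta w-J(F\tau_w\Delta w-b)=v\Lambda\,\Delta w+\tfrac12Jb.$$

Eliminating $\Delta H$ gives (11), and eliminating $\Delta w$ gives (12).

Under (4) we have $b=F\Delta\sigma$ and $\Delta\sigma'=\tau_w\Delta w$. Hence $\Delta w'=(\Lambda-\beta)\Delta w+\frac{JF}{2v}\Delta\sigma$. In the coordinates $(w,\sigma)$, the Jacobian has trace $\Lambda-\beta$ and determinant $\beta$. ∎

Since $\chi(1)=\alpha$ and $\chi(-1)=1+\Lambda$, both roots lie in the open unit disc exactly when

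$$\alpha>0,\qquad \beta<1,\qquad \Lambda>-1.\tag{13}$$

If one of these inequalities is strictly reversed, a root lies outside the closed disc.

**Theorem 1.** *Fix $K>0$ and a regular gait with velocity $U_{\mathrm d}$ and $\alpha\ne0$. For large $\lambda$, the exact closed-loop map has a locally unique fixed point within $O(\delta)$ of this gait.*

*If (13) holds, the fixed point is exponentially stable and attracts a neighborhood whose size is independent of $\lambda$. If an inequality in (13) is strictly reversed, the fixed point is unstable.*

*Proof.* See Appendix B. ∎

*Remark.* At $F=0$ we have $\beta=0$, and $\Lambda$ is the eigenvalue of $\mathcal P$. Condition (13) then reads $|\Lambda|<1$. By continuity, every regular, linearly stable hopping gait continues to stable running over an interval of speeds, in every direction.

### B. Global Properties: Starting, Steering, and Changing Terrain

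Let the terrain depend smoothly on a parameter $\omega$ in a compact convex set $\Omega\subset\mathbb R^k$. Let $p^*(\omega)$ be a continuous solution of $L=E$. Call $(\varepsilon,\omega)$ a *viable start* if, on terrain $\omega$, the orbit of $\varepsilon$ under $\mathcal P$ consists of regular strides and converges to the gait with peak force $p^*(\omega)$.

A *course* is a sequence of commands $U_{\mathrm d,n}$, terrain parameters $\omega_n$, and foothold elevations. It is *$\eta$-gradual* if each of these changes by at most $\eta$ per stride.

**Theorem 2.** *Suppose the gaits are regular and satisfy (13) for all $\omega\in\Omega$ and $0\le F\le F_1$. Then there is $K_0>0$ with the following property. For each $K\in(0,K_0]$ and each compact set $\mathcal B$ of viable starts, there are positive constants $C,\eta_0,\lambda_0$ for which the statements below hold.*

*Let $\lambda\ge\lambda_0$. Let the course be $\eta$-gradual, with $\eta\le\eta_0$ and $|U_{\mathrm d,n}|^2\le F_1$. Release the robot with $U_0=0$, $\sigma_0=0$, and $(H_0+|P_0|^2/2,\omega_0)\in\mathcal B$.*

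1. *The robot completes every stride.*
2. *For all $n$, $|U_n-\bar U_n|\le C(\eta+\delta)$, where $\bar U_0=0$, $J_n$ is the impulse of stride $n$, and*

$$\bar U_{n+1}=\bar U_n-\delta^2KJ_n(\bar U_n-U_{\mathrm d,n}).\tag{14}$$

3. *If the course is eventually constant, the state converges exponentially to the fixed point of Theorem 1.*

*Proof.* See Appendix C. ∎

*Remark.* The tolerance $\eta_0$ does not depend on $\lambda$, whereas the velocity responds over order $\lambda$ strides. The course may therefore change much faster than the velocity does. This response time is optimal in order: the forward kinetic energy is $\lambda F/2$, and the leg supplies only $E$ per stride.

### C. The Speed Limit

We now ask whether a different foot-placement law could do better than (4).

**Definition 4 (Stance-Feedback Law).** Let $o_n=(p,d_{\mathrm e},T,J,\tau)$ be the measurements from stance $n$. A *stance-feedback law* for a regular gait has the form

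$$P_n=\Pi(c_n,U_n),\qquad c_{n+1}=\Gamma(c_n,o_n,U_n).$$

The memory $c$ has any finite dimension, and $\Pi$ and $\Gamma$ are smooth and independent of $\lambda$. At the gait, the memory must have an equilibrium at which $\Pi=\tau U$ and $\partial_c\Gamma$ has no real eigenvalue in $(-\infty,-1]$.

This form covers fixed touchdown angles, Raibert's rule, the law (4), stable filters, and integral action.

**Lemma 3.** *At a regular gait, $1+\Lambda$ has the sign of*

$$\Psi:=\tfrac12vw_p(1+\Lambda)=\tfrac14JJ_p-\tau w_p-\tfrac12J\tau_p.\tag{15}$$

*Proof.* By (10), $\Psi=vw_p-L_p/2-FJ\tau_p/2$. Differentiating (6) at a point where $L=E$ gives $L_p=J(w_p+\gamma\tau_p-J_p/2)$. Substitute this, and use (9) and $\gamma+F=1$. ∎

**Theorem 3.** *Fix any terrain, $E$, and $\phi$.*

1. *In each gait family, $\Lambda<-1$ whenever $F$ exceeds some finite bound.*
2. *Suppose a regular gait has $\Lambda<-1$, and take any stance-feedback law for it. There is a neighborhood of the gait in which, for large $\lambda$, every fixed point of the exact closed-loop map is unstable.*

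*Proof.* For the first claim, let $\nu=1/(F-1)$ and $t=\sqrt\nu\,\hat t$. Equation (5) becomes $d^2q/d\hat t^2=-1-\nu f$. If the family is nonempty, then $f_{\mathrm e}(p^*)>0$, so touchdown, the switch, and liftoff remain transversal at $\nu=0$. Therefore

$$w=\hat w/\sqrt\nu,\qquad J=\sqrt\nu\,\hat J,\qquad \tau=\sqrt\nu\,\hat\tau,$$

where the hatted functions are smooth near $(p,\nu)=(p^*,0)$. Lemma 3 gives $\Psi=-\hat\tau\hat w_p+O(\nu)$. At $\nu=0$ we have $\hat\tau>0$ and $\hat w^2=2(p+D(p))$, so $\hat w_p>0$. Hence $\Psi<0$ for large $F$.

For the second claim, set $\delta=0$. Then $U'=U$, so it suffices to find an unstable mode at fixed $U$. The measurements are functions of $w$, and the linearized controller is

$$\Delta c_{n+1}=\Gamma_1\Delta c_n+\Gamma_2\Delta w_n,\qquad b_n=\Pi_1\Delta c_n,$$

where $\Gamma_1=\partial_c\Gamma$, $\Gamma_2$ is a column, and $\Pi_1$ is a row. By (11), there is a mode with $\Delta w_n=r^n$ whenever

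$$r-\Lambda-\frac{J}{2v}(1+r)\,\Pi_1(rI-\Gamma_1)^{-1}\Gamma_2=0.$$

The left side is continuous on $(-\infty,-1]$. It equals $-1-\Lambda>0$ at $r=-1$ and tends to $-\infty$ as $r\to-\infty$. So there is a real eigenvalue below $-1$.

By Proposition 1, the exact map differs from this linearization by a map with arbitrarily small Lipschitz constant, once the neighborhood and $\delta$ are small. The cone argument in Appendix B, step 4, gives instability. ∎

*Remark.* This sign argument is an instance of the parity obstruction of Youla et al. [16]. It applies because the foot placement enters (11) through the factor $1+r$.

A controller that senses the current apex height or flight time, as in [11], falls outside Definition 4. Even so, when $\Lambda=-1$, equation (12) reads $\Delta H_{n+1}=-\Delta H_n$. At that speed, no foot placement has first-order authority over the alternation of hop heights in the reduced map.

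### D. Closed-Form Analysis on Linear Terrain

On linear terrain, let

$$\rho=\frac{\kappa}{1+\kappa},\qquad \varepsilon_{\mathrm{inj}}=\frac E\kappa.$$

Here $\rho$ is the ground's share of the total compliance, and $\varepsilon_{\mathrm{inj}}$ is the injected energy in the units of [1]. We take $\phi=1$. Then $L=\kappa p^2/2$, so there is one gait family, with $p^*=\sqrt{2\varepsilon_{\mathrm{inj}}}$. Define

$$G_0(\theta)=\theta\cot\frac\theta2-1,\qquad G_1(\theta)=\frac{\cos\theta}{(1-\cos\theta)^2}\int_0^\theta t(1-\cos t)\,dt.$$

**Theorem 4.** *Let the terrain be linear with any $\kappa>0$, and let $\phi=1$ and $p=\sqrt{2\varepsilon_{\mathrm{inj}}}\ge3$. At every speed the gait is regular, $\alpha>0$, and $\beta\le15/16$. The equation*

$$\Big(1-\frac\rho2\Big)p-1=\big(1+(p-1)\cos\theta\big)\big[(1-\rho)G_0(\theta)+\rho G_1(\theta)\big],\qquad \theta=\arccos\frac{F-1}{F-1+p},\tag{16}$$

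*has exactly one solution $F_c\ge0$, and $F_c>1$. For $F<F_c$ we have $\Lambda>-1$, and for $F>F_c$ we have $\Lambda<-1$.*

*Consequently, at any fixed $F<F_c$ the law (4) gives stable running for large $\lambda$. At any fixed $F>F_c$, each stance-feedback law fails to stabilize the gait for large $\lambda$. Uniformly in $\kappa$,*

$$F_c=\tfrac89(3-\rho)\,\varepsilon_{\mathrm{inj}}+O\big(\sqrt{\varepsilon_{\mathrm{inj}}}\big).\tag{17}$$

*Proof.*

*1) Stance functions.* Divide lengths and energies by $1+\kappa$, and times by $\sqrt{1+\kappa}$. This leaves $\alpha$, $\beta$, and $\Lambda$ unchanged, and gives $f=q$ in compression. Put $R=p-\gamma$. At time $t$ before the switch, the force is $\gamma+R\cos t$. Compression lasts for a time $\theta$, where

$$\cos\theta=-\frac\gamma R,\qquad w=R\sin\theta,\qquad u:=1-\cos\theta=\frac pR.$$

At $p=p^*$, this is the angle in (16). The impulse and first moment of the compression profile are

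$$j=\int_0^\theta(\gamma+R\cos t)\,dt=\gamma\theta+w,\qquad M=\int_0^\theta t(\gamma+R\cos t)\,dt=\tfrac12\gamma\theta^2+w\theta-p.$$

Extension is the mirror image of compression, stretched in time by a factor $s$, where $s^2=1-\rho+\rho(p^*/p)^2$. Hence

$$J=(1+s)j,\qquad \tau=\theta+(s-1)M/j.$$

At $p=p^*$ we have $s=1$ and $s_p=-\rho/p$. Thus $J=2j$, $\tau=\theta$, $v=j-\theta$, and

$$w_p=\frac Rw,\qquad \theta_p=-\frac{\gamma}{Rw},\qquad J_p=2j_p-\frac{\rho j}{p},\qquad \tau_p=\theta_p-\frac{\rho M}{pj}.\tag{18}$$

*2) Regularity.* We have

$$j-\tfrac12p\theta=R(1+\cos\theta)\big(\tan\tfrac\theta2-\tfrac\theta2\big)\ge0.$$

Therefore $v\ge j(1-2/p)>0$. Also $f_{\mathrm e}=p>2\gamma$ and $J-T-v=v$. The gait is regular, and $\alpha>0$ because $L_p$ and $w_p$ are positive.

*3) The bound on $\beta$.* Using (18) and $w/p=\cot(\theta/2)$,

$$\beta=\frac jv\,\frac FR\Big[-\cos\theta+\rho\,\frac Mj\cot\frac\theta2\Big].$$

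The profile $\gamma+R\cos t$ decreases on $[0,\theta]$, so $M/j\le\theta/2$. Moreover,

$$\frac\theta2\cot\frac\theta2\le1-\frac{\theta^2}{12}\le1-\frac u6.$$

The bracket is therefore at most $5u/6=5p/(6R)$. Since $R^2=(p-1+F)^2\ge4(p-1)F$,

$$\beta\le\frac{5p^2}{24(p-1)(p-2)}\le\frac{15}{16}\qquad(p\ge3).$$

*4) A formula for $\Psi$.* The expressions in step 1 give $j^2=p^2+2\gamma M$ and $M_p=j\theta_p+\theta w_p-1$. Substituting (18) into (15),

$$\Psi=jj_p-M_p-1-\rho\,\frac{j^2-2M}{2p}=\Big(1-\frac\rho2\Big)p-1-F\Big(M_p-\frac{\rho M}{p}\Big).$$

The force vanishes at $t=\theta$, so differentiation under the integral gives $M_p=\int_0^\theta t\cos t\,dt=uG_0$. Also $M=R(M_p-\tfrac12\theta^2\cos\theta)$, so $M_p-M/p=uG_1$. Finally, $Fu=1+(p-1)\cos\theta$. Thus $\Psi$ is the left side of (16) minus its right side.

*5) The sign of $\Psi$.* For $F\le1$ we have $\cos\theta\le0$. Then $0\le Fu\le1$, $G_0\le1$, and $G_1\le0$, so

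$$\Psi\ge(1-\rho)(p-2)+\rho(p/2-1)>0.$$

As $F$ increases from $1$ to $\infty$, the angle $\theta$ decreases from $\pi/2$ to $0$. On $(0,\pi/2)$, both $1+(p-1)\cos\theta$ and $G_0$ are positive and strictly decreasing.

The same is true of $G_1$. The integral in its definition is at least $\int_0^\theta\sin t\,(1-\cos t)\,dt=u^2/2$, so

$$\frac{d}{d\theta}\log G_1\le-\tan\theta+\frac{2\theta}{u}-\frac{2\sin\theta}{u}=\frac{2\theta-\sin\theta-\tan\theta}{u}<0.$$

The last inequality follows by integrating $\cos t+\sec^2t>2$.

Hence $\Psi$ is strictly decreasing in $F$ on $[1,\infty)$. As $F\to\infty$, $G_0\to1$ and $G_1\to1/2$, so $\Psi\to-1$. It has exactly one zero $F_c$, and $F_c>1$. The stability claims follow from Lemma 3 and Theorems 1 and 3.

*6) Asymptotics.* Taylor expansion gives $G_0=1-u/3+O(u^2)$ and $G_1=1/2-7u/18+O(u^2)$. Thus

$$\Psi=-1+\tfrac49(3-\rho)pu+O(u+pu^2).$$

The bounds $G_0\le1$ and $G_1\le1/2$ give $\Psi\ge-1+(p-1)u/2$. So $u\le2/(p-1)$ at the zero, and there $1/u=\frac49(3-\rho)p+O(1)$. Now (17) follows from $F=p/u-p+1$. ∎

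**Corollary 1.** *Fix $E$ and $\phi=1$. Take a family of linear terrains as in Section IV-B, with $0<\kappa\le\min(1,2E/9)$, and let $F_1<\inf_\Omega F_c$. Then Theorem 2 holds for every compact set of initial heights $H_0>0$.*

*Proof.* The bound on $\kappa$ gives $p^*\ge3$, so Theorem 4 supplies regularity and (13). It remains to show that every $\varepsilon>0$ is a viable start.

In the original units, at $\gamma=1$ we have $\varepsilon=(1+\kappa)(p^2/2-p)$ with $p>2$. Every such vertical stride is regular. Since $\rho\le1/2$,

$$\frac{d\mathcal P}{d\varepsilon}=1-\frac{\rho p}{p-1}\in[0,1-\rho],\qquad \mathcal P(0)=E-2\kappa>0.$$

So $\mathcal P$ is a contraction of $[0,\infty)$ with positive values. ∎

## V. Discussion

### A. Relevance to Template-Based Running

The leading terms of (8) involve the terrain only through $Y(d,0)$. For stiff legs, a vertical penetration test therefore determines the limiting gaits and their stability. Slip and the effect of inclination enter only the error terms.

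The velocity response is simpler still. At a limiting gait, $J$ is the stride period. Equation (14) is then a discretization of a first-order lag with time constant $\ell_0/(g\tilde K)$, where $\tilde K=K\sqrt{m/k_c}$ is the dimensional gain. This time constant depends on neither the terrain nor the speed.

### B. Tradeoff between Efficiency and Speed

In vertical hopping, a smaller injected energy gives a lower hop. In the setting of Theorem 4, the injected energy also sets the top speed. For $\varepsilon_{\mathrm{inj}}=4.5$, equation (16) gives $F_c\approx6.5$ as $\kappa\to0$ and $F_c\approx3.5$ as $\kappa\to\infty$. For a one-meter leg, these limiting values are about 8.0 and 5.9 m/s.

Let $\tilde E$ be the dimensional energy injected per stride, and let $V_c$ be the critical speed. Taking first $\lambda$ and then $\varepsilon_{\mathrm{inj}}$ large, (17) becomes

$$\frac{\tilde E}{\frac12mV_c^2}\sim\frac{9}{4(3-\rho)}\,\frac{mg}{k_g\ell_0}.$$

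The coefficient lies between $3/4$ and $9/8$. To run stably with stance feedback in this regime, the robot must give the ground a fraction of its forward kinetic energy on every stride. That fraction is at least about its static sinkage divided by its leg length.

### C. Limitations

The proofs give no numerical value for the required stiffness, and the threshold may grow near the boundary of (13). The model omits foot mass, body rotation, actuator limits, rate-dependent ground forces, and overlapping footprints. Theorem 2 does not cover large terrain changes between consecutive strides. Theorem 3 concerns period-one gaits with constant injected energy, so it leaves open stable gaits of higher period above the limit.

## VI. Conclusion

For a stiff-legged point-mass runner with a massless foot, the vertical template of [1] composes with a terrain-independent foot-placement rule to give stable three-dimensional running. Stability is decided by how the loss and the force centroid of the reduced-gravity hopper respond to landing speed. The same quantities impose a finite speed limit on stance feedback. On linear terrain, with unit force ratio and peak force at least three body weights, one stride of memory suffices at every speed below that limit. Explicit stiffness thresholds and finite foot mass remain to be treated.

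## Appendix

### A. Proof of Proposition 1

*1) Scaled equations.* Put $X=\delta(x-y)$ and $Z=z-\lambda$. Then

$$\frac\ell\lambda=\sqrt{\delta^2|X|^2+\big(1+\delta^2(Z+d)\big)^2},\qquad \ell-\lambda=Z+d+\tfrac12|X|^2+O(\delta^2),\qquad a=\delta X\frac\lambda\ell.$$

All three expressions extend smoothly to $\delta=0$. Equations (2) and (3) become

$$\dot X=U-\delta S\dot d,\qquad \dot U=\delta^2fX\frac\lambda\ell,\qquad \ddot Z=f\sqrt{1-|a|^2}-1.\tag{19}$$

Touchdown is transversal. The touchdown state is smooth in $(H,P,U,\delta)$, with $X=-P$, $d=0$, $Z=-|P|^2/2+O(\delta^2)$, and $\dot Z=-v+O(\delta^2)$.

*2) Stance modes.* Let $k\in\{1,\kappa_{\mathrm e}\}$ be the current stiffness. Differentiation gives

$$\frac{d}{dt}(Y-f)=A\dot d-B,\qquad A=\partial_dY+k+O(\delta),\qquad B=-k(\dot Z+U\cdot X)+O(\delta).$$

Here $A>0$, and $A$ and $B$ are smooth in the state and $\delta$. The foot yields, with $\dot d=B/A$, exactly when $f=Y$ and $B>0$. Otherwise $\dot d=0$. Each stance mode therefore has a vector field that is smooth up to $\delta=0$.

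*3) The limit.* At $\delta=0$, $U$ is constant and $X=tU-P$. The variable $q=-Z-|X|^2/2$ satisfies (5), with $w$ given by (7), and $B=k\dot q$. Moreover,

$$\int fX\,dt=J(\tau U-P),\qquad \dot H=f\dot Z=-f\dot q-f\,U\cdot X.$$

With Lemma 1, these give the leading terms of (8). The vertical velocity at liftoff is $J-T-v>0$.

*4) Reyielding and liftoff.* If $\phi>1$, reyielding is governed by a smooth differential equation with $d$ as the independent variable. At $\delta=0$, $d\ell/dd=1$, and $f-Y$ starts at $(\phi-1)p>0$ and strictly decreases. The stopping depth is thus a simple zero of the excess work. It depends smoothly on the data and on $\delta$, and $f<Y$ there.

If $\phi<1$, the switch itself gives $f<Y$. So for $\phi\ne1$ and small $\delta$, the margin $Y-f$ stays positive throughout extension. For every $\phi$, liftoff is transversal by regularity.

*5) Events at the bottom of stance.* At $\delta=0$, foot stop ($B=0$) and the switch ($\dot\ell=0$) coincide. Before a short time window around this instant, $\dot q$ is positive and bounded away from zero. After the window, it is negative and bounded away from zero. For small $\delta$, both events are therefore confined to the window.

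Within the window, $\ddot q$ is close to $\gamma-p<0$. Hence $\dot B<0$ and $\ddot\ell>0$ in both compression modes, and also in both extension modes if $\phi=1$. There are two possible orders.

- *The foot stops first.* Then $\dot\ell$ is continuous, and a short static compression ends transversally at the switch. If $\phi=1$, the switch leaves $B$ unchanged, because $k$ enters $B$ only through $k\dot\ell=0$. The foot remains static.
- *The switch comes first.* If $\phi\ne1$, step 4 applies. If $\phi=1$, the yielding condition $\dot Y+k\dot\ell=0$ does not depend on $k$ at that instant. The foot continues with the same $\dot d$ until $B$ crosses zero transversally, and then remains static.

*6) Error bounds.* Allow the short intermediate phase to have negative duration. By the implicit function theorem, each order then defines a smooth function of $(H,P,U,\delta)$ on a full neighborhood. Its outputs are $H'$, the five stance measurements, and

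$$\frac{U'-U}{\delta^2}=\int fX\frac\lambda\ell\,dt.$$

Both functions equal the reduced outputs at $\delta=0$. Each therefore differs from those outputs by $\delta$ times a smooth function.

The actual order is determined by the sign of the difference of the two event times along the yielding-compression flow. This difference is smooth, and the two functions agree wherever it vanishes. So the exact error is $\delta$ times a continuous selection of two smooth functions. On a convex neighborhood, such a selection is Lipschitz, with constant at most the larger of the two constants. Terrain parameters can be carried through every step as additional variables. ∎

### B. Proof of Theorem 1

*1) Coordinates.* Let $\zeta=(H,\sigma)$. By (4) and Proposition 1,

$$\zeta'=\Phi(\zeta,U)+O_{\mathrm L}(\delta),\qquad U'=U+\delta^2\big[J(\tau-\sigma)U-KJ(U-U_{\mathrm d})+O_{\mathrm L}(\delta)\big],\tag{20}$$

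with $\Phi$ smooth. Let $A_0=\partial_\zeta\Phi$ at the gait. Since $\chi(1)=\alpha\ne0$, the map $\Phi(\cdot,U)$ has a smooth branch of fixed points $h(U)$ near $U_{\mathrm d}$. On this branch, $\sigma=\tau$.

Put $\xi=\zeta-h(U)$ and $e=U-U_{\mathrm d}$. Since $h(U')-h(U)=O_{\mathrm L}(\delta^2)$,

$$\xi'=Q_1(\xi,e)+O_{\mathrm L}(\delta),\qquad e'=e+\delta^2\big[Q_2(\xi,e)+O_{\mathrm L}(\delta)\big].$$

The functions $Q_i$ are smooth, with $Q_1(0,e)=0$ and $Q_2(0,e)=-KJe$. Their Jacobians at the origin are $(A_0,\,0)$ and $(B_0,\,-KJ^*I)$, where $J^*$ is the impulse of the gait and $B_0$ is some matrix.

*2) Existence.* A fixed point is a zero of $(Q_1-\xi,\,Q_2)+O_{\mathrm L}(\delta)$. The Jacobian of the first term is block triangular and invertible. The contraction mapping theorem gives a unique zero in a fixed neighborhood, at distance $O(\delta)$ from the origin.

*3) Stability.* Assume (13), and choose a norm in which $\|A_0\|<1$. For two states within distance $r_0$ of the origin,

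$$\Delta\xi'=A_0\Delta\xi+\mathcal E_1,\qquad \Delta e'=(1-\delta^2KJ^*)\Delta e+\delta^2(B_0\Delta\xi+\mathcal E_2),$$

where $|\mathcal E_i|\le C(r_0+\delta)(|\Delta\xi|+|\Delta e|)$.

Choose $c_0>0$ with $c_0\|B_0\|\le KJ^*/4$, and use the norm $\max(|\xi|,c_0|e|)$. For small $r_0$ and all small $\delta$, the map has Lipschitz constant at most $1-\delta^2KJ^*/2$. A ball about the fixed point, with radius independent of $\delta$, is therefore invariant and is attracted exponentially.

*4) Instability.* Suppose a linear map has an eigenvalue outside the closed unit disc. Split the space into its expanding spectral subspace and the complementary one. Choose norms in which the first is expanded by at least $r_2$ and the second by at most $r_1$, with $1<r_1<r_2$.

Consider a map that differs from the linear map by a sufficiently small Lipschitz constant, and measure displacements from one of its fixed points. The cone where the expanding component is the larger is locally invariant. In this cone, that component grows by a factor of at least $(r_1+r_2)/2$ per step. So the fixed point is unstable.

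If an inequality in (13) is strictly reversed, apply this argument to $\operatorname{diag}(A_0,I)$. The exact map differs from it by Lipschitz constant $O(r_0+\delta)$. ∎

### C. Proof of Theorem 2

We use the classical frozen-parameter method for slowly varying systems [17].

*1) Frozen fixed points.* By openness and compactness, the hypothesis holds up to some $F_2>F_1$. Regard $\pi=(U,U_{\mathrm d},\omega)$ as a parameter of the map $\Phi$ in (20), with $|U|^2\le F_2$, $|U_{\mathrm d}|^2\le F_1$, and $\omega\in\Omega$.

For $K=0$, the gait at velocity $U$ is a fixed point of $\Phi$. By Lemma 2, its eigenvalues lie in the open unit disc. For some $K_0>0$ and all $K\le K_0$, it therefore continues to a regular fixed point $h(\pi)$ with the same property, depending smoothly on $\pi$.

Fix such a $K>0$. By compactness, there are $N$ and $r_0>0$, independent of $\pi$, such that $\Phi^N$ at least halves the distance to $h(\pi)$ on the ball of radius $r_0$. We may assume that the intermediate strides lie in a compact set of regular strides.

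*2) Starting.* At $U=0$, the offset $P=-KU_{\mathrm d}$ is constant, and $H+|P|^2/2$ evolves under $\Phi$ by the map $\mathcal P$. Since $\mathcal B$ is compact, these orbits come within $r_0/2$ of $h(\pi)$ in a bounded number of strides. They do so through a compact set of regular strides. For small $\eta$ and $\delta$, Proposition 1 shows that the exact orbit follows them into the ball of radius $r_0$, while $U=O(\delta^2)$.

*3) Tracking the frozen fixed point.* Let $\xi_n=\zeta_n-h(\pi_n)$, and suppose that $|U|^2\le F_2$ so far. Over $N$ strides, $\pi$ changes by $O(\eta+\delta^2)$. A change in elevation adds at most $\eta$ to $H$. Each stride thus differs from the frozen map by $O(\eta+\delta)$, and

$$|\xi_{n+N}|\le\tfrac12|\xi_n|+C(\eta+\delta).$$

For small $\eta$ and $\delta$, the state returns to the ball after each block of $N$ strides. Hence every stride is completed, and

$$|\xi_n|\le C\big(2^{-n/N}+\eta+\delta\big).\tag{21}$$

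*4) Velocity.* Since $\tau=\sigma$ at $h(\pi)$, equation (20) gives

$$U_{n+1}=U_n-\delta^2KJ_n(U_n-U_{\mathrm d,n})+\delta^2O(|\xi_n|+\delta).$$

The impulses $J_n$ lie between two positive constants. Subtracting (14) and using (21), we obtain, for some $c_1>0$,

$$|U_{n+1}-\bar U_{n+1}|\le(1-c_1\delta^2)|U_n-\bar U_n|+C\delta^2\big(2^{-n/N}+\eta+\delta\big).$$

Summation gives $|U_n-\bar U_n|\le C(\eta+\delta)$, with a larger $C$.

For small $\delta$, each $\bar U_n$ is a convex combination of zero and earlier commands, so $|\bar U_n|^2\le F_1$. For small $\eta$ and $\delta$, it follows that $|U_{n+1}|^2<F_2$. This closes the induction begun in step 3 and proves the first two claims.

*5) Convergence.* If the course is constant from some stride onward, repeat steps 3 and 4 from that stride with $\eta=0$. This gives

$$\limsup_{n\to\infty}\big(|\xi_n|+|U_n-U_{\mathrm d}|\big)\le C\delta.$$

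The basin in Theorem 1 has a radius independent of $\delta$, and by compactness this radius is uniform in $(U_{\mathrm d},\omega)$. For small $\delta$ the orbit enters that basin and converges exponentially. ∎

## References

[1] D. J. Lynch, J. L. Pusey, S. W. Gart, P. B. Umbanhowar, and K. M. Lynch, "Efficient, responsive, and robust hopping on deformable terrain," *IEEE Trans. Robot.*, 2024. arXiv:2311.18685.

[2] M. H. Raibert, *Legged Robots That Balance*. MIT Press, 1986.

[3] D. E. Koditschek and M. Bühler, "Analysis of a simplified hopping robot," *Int. J. Robot. Res.*, 1991.

[4] R. T. M'Closkey and J. W. Burdick, "Periodic motions of a hopping robot with vertical and forward motion," *Int. J. Robot. Res.*, 1993.

[5] A. De and D. E. Koditschek, "The Penn Jerboa: A platform for exploring parallel composition of templates," arXiv:1502.05347, 2015.

[6] S. Rozen-Levy, G. McMahon, and D. Koditschek, "Hip energized monopedal hopping," arXiv:2608.10387, 2026.

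[7] H. Geyer, A. Seyfarth, and R. Blickhan, "Spring-mass running: Simple approximate solution and application to gait stability," *J. Theor. Biol.*, 2005.

[8] Ł. Płociniczak and Z. Wróblewska, "Solution and asymptotic analysis of a boundary value problem in the spring–mass model of running," *Nonlinear Dyn.*, 2020.

[9] İ. Sever, O. K. Karagöz, and M. M. Ankaralı, "Central pivot point control of a body-attached spring-mass runner: Periodic gaits, stabilization, template embedding and approximate analytic return maps," arXiv:2611.02564, 2026.

[10] R. M. Ghigliazza, R. Altendorfer, P. Holmes, and D. Koditschek, "A simply stabilized running model," *SIAM J. Appl. Dyn. Syst.*, 2003.

[11] A. Wu and H. Geyer, "The 3-D spring–mass model reveals a time-based deadbeat control for highly robust running and steering in uncertain environments," *IEEE Trans. Robot.*, 2013.

[12] C. Li, T. Zhang, and D. I. Goldman, "A terradynamics of legged locomotion on granular media," *Science*, 2013.

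[13] S. Roberts and D. E. Koditschek, "Mitigating energy loss in a robot hopping on a physically emulated dissipative substrate," in *Proc. IEEE Int. Conf. Robot. Autom.*, 2019.

[14] "SLIP-inspired hopping on yielding terrain," APS meeting abstract Q03.11, March 2022.

[15] "A template-and-anchor approach to stable sagittal-plane legged locomotion on yielding terrain," APS meeting abstract MAR-A72.10, 2025.

[16] D. C. Youla, J. J. Bongiorno, Jr., and C. N. Lu, "Single-loop feedback-stabilization of linear multivariable dynamical plants," *Automatica*, 1974.

[17] C. A. Desoer, "Slowly varying discrete system $x_{i+1}=A_ix_i$," *Electron. Lett.*, 1970.
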